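# Online Top-$k$ Selection with Simultaneous Threshold Learning: The Exact Constant in the Multi-Secretary Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the leading constant of the minimax regret in the multi-secretary problem. A learner sees $n$ items with scores drawn from an unknown distribution, decides on each item when it arrives, and may accept $k$ of them. We prove that the minimax expected number of top-$k$ items it misses is $j_0\sqrt{k(1-k/n)/(2\pi)}+O(\log k)$, where $j_0=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$. It follows that the optimal competitive ratio of comparison-based algorithms for the $k$-secretary problem is $1-j_0/\sqrt{2\pi k}+O(\log k/k)$. We develop an explicit procedure that attains these values, and we extend the regret formula to any budget and any amount of historical data. We also find the sharp asymptotics when each of the $k$ best items must be accepted with high probability.

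## 1 Introduction

**Online selection** is a basic model of learning under a resource constraint. Items arrive one at a time, each must be accepted or rejected immediately, and only a limited number can be accepted. For instance, a learning system may have the budget to label $k$ examples from a stream and wish to label the $k$ most informative ones. A fraud detector may be able to send only $k$ transactions to human review. In both cases the right acceptance threshold is unknown, and it must be learned from the same stream on which the budget is spent. This is the multi-secretary, or $k$-secretary, problem. Its literature follows two formulations: a distributional one and a distribution-free one.

The distributional formulation restricts the score distribution and measures the loss in total score. The regret is bounded for finitely supported distributions [2] and logarithmic for regular continuous ones [5]. Related bounds hold for online linear programming with an unknown distribution [15], and other rates arise when the support has gaps or regions of low density [4, 22].

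The distribution-free formulation assumes only that the order of arrival is random. Kleinberg [13] gave a comparison-based algorithm with competitive ratio $1-5/\sqrt k$ and showed that a loss of order $1/\sqrt k$ is unavoidable. The same order was later obtained for packing problems [12], and additive regret of order $\sqrt k$ was shown to be tight in [16]. Exact results have a different form. The optimal comparison-based policy solves a linear program [6], and Chan, Chen and Jiang [7] gave a recursive construction of its $k^2$ thresholds. This yields numerical ratios for small $k$, a range also studied in [1]. To our knowledge, the optimal constant in Kleinberg's bound has remained unknown, and it was not known whether a limiting constant exists.

Two related questions are relevant here. The first is how much historical data can help, which has been studied for a single selection in [9, 11]. The second concerns a stronger guarantee. Soto, Turkieltaub and Verdugo [18] showed that *each* of the $k$ best items can be accepted with probability $1-O(\sqrt{\log k/k})$. We know of no lower bound showing that their logarithm is needed.

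The difficulty in finding the constant is that two errors of the same order interact. The estimated threshold is inaccurate, and the number of accepted items fluctuates. Correcting a fluctuation means moving the threshold, and the cost of doing so depends on how well the threshold is known at that time.

Our contributions are the following.

1. We determine the minimax regret, counted as missed top-$k$ items, up to a lower-order term. The result is uniform in the horizon, the budget and the size of the historical sample. The constant is $j_0/\sqrt{2\pi}$ without history and $1/\sqrt\pi$ when the history is as long as the stream.
2. We give a linear feedback procedure that attains this regret. It also attains the optimal constant for comparison-based algorithms in the $k$-secretary problem, replacing Kleinberg's $5$ by $j_0/\sqrt{2\pi}\approx0.9594$.
3. We show that the logarithm in [18] is necessary and that the optimal constant for that guarantee is $\pi/2$.

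The regret lower bound holds for all policies, including those that see numerical scores. The lower bound on the loss in competitive ratio is for comparison-based policies, as in the classical secretary model. For the total-score objective, numerical scores can help when $k=2$ [7]. Our guarantee applies in that model too, but we do not determine its optimal constant.

Section 2 states the problem. Section 3 reduces it to a scalar recursion and solves the limiting equation. Section 4 presents the procedure, and Section 5 gives the main theorems. Section 6 reports numerical values, and Section 7 concludes. All proofs are in Appendix A.

## 2 Problem Statement

### 2.1 Basic Setting

Fix integers $1\le k<n$, a budget $M\ge0$ and a history size $h\ge 0$. Items $1-h,\ldots,0$ are historical: they are observed in advance and cannot be accepted. Items $1,\ldots,n$ arrive online.

**Assumption 1.** (Unknown score distribution) *The scores of all $n+h$ items are i.i.d. from an unknown continuous distribution.*

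After seeing item $t$, a possibly randomized policy chooses $a_t\in\{0,1\}$. With $A_t=\sum_{i\le t}a_i$, it must satisfy $A_n\le M$. Let $\mathcal T$ be the set of the $k$ best online items. The regret is
$$\operatorname{Reg}=\mathbb E\sum_{t=1}^n\mathbf 1\{t\in\mathcal T\}(1-a_t).$$

A policy is *comparison-based* if it uses only the relative order of the scores seen so far. The regret of such a policy does not depend on the distribution. Let $\operatorname{Reg}^*$ be its minimum over these policies. The next lemma is an instance of the Ramsey argument of [17, 10], and we prove it in Appendix A.1.

**Lemma 1.** *For every policy that sees the numerical scores, the supremum of its regret over continuous distributions is at least $\operatorname{Reg}^*$. Hence $\operatorname{Reg}^*$ is the minimax regret.*

### 2.2 A Sequential Framework with Different Amounts of Historical Data

By Lemma 1 we may restrict attention to comparison-based policies. We represent the scores by independent uniform variables $U_j\in(0,1)$, where smaller is better. Let $n_t=h+t$, and let $R_t$ be the rank of item $t$ among the first $n_t$ items. With auxiliary independent uniform variables $V_t\in(0,1)$, define the smoothed rank
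$$P_t=(R_t-V_t)/n_t .$$
The $R_t$ are independent and uniform, so the $P_t$ are i.i.d. uniform on $(0,1)$. Let $\mathcal F_t$ be generated by $P_1,\ldots,P_t$, the order of the history and the policy's random seed. The decision $a_t$ is $\mathcal F_t$-measurable.

The framework contains several familiar models.

- If $h=0$, it is the random-order secretary model with $M$ choices and $k$ targets [6, 7].
- If $0<h<\infty$, it is a multiple-choice version of selection with a sample [9, 11].
- We write $h=\infty$ when the distribution is known. The policy then sees $U_t$, and $\operatorname{Reg}^*$ denotes the least regret of such a policy.

Throughout, we use the notation
$$\rho=k/n,\qquad v=\rho(1-\rho),\qquad s=\sqrt{nv},\qquad \beta=h/n .$$
Note that $1/2\le s^2\le\min(k,n-k)$. The letter $C$ denotes absolute constants, and the constants in $O(\cdot)$ are absolute as well. The remainder in our results is
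$$\Delta=\log(2+s)\ \text{ if }h=0,\qquad \Delta=\sqrt s\ \text{ if }h\ge1 .$$

## 3 Regret Optimization

We first describe the uncertainty about the correct threshold. We then solve the trade-off between this uncertainty and the remaining budget.

### 3.1 Normal Approximation of the Cutoff

For $\tau\in(0,1]$, define
$$\sigma_\beta(\tau)=\sqrt{\frac{(1-\tau)(1+\beta)}{\beta+\tau}},\qquad \gamma_\beta(\tau)=\frac{\tau(1+\beta)}{\beta+\tau},$$
with $\sigma_\infty(\tau)=\sqrt{1-\tau}$ and $\gamma_\infty(\tau)=\tau$. The function $\sigma_\beta$ is nonincreasing and at most $\sigma_0$, and $\int_0^1\sigma_0=\pi/2$. The function $\gamma_\beta$ is nondecreasing, and $\tau\le\gamma_\beta(\tau)\le1$. Set
$$e_t=\frac sn\,\sigma_\beta(t/n)\le\sqrt{v/t},\qquad \gamma_t=\gamma_\beta(t/n).$$
For finite $h$, also set
$$\eta_t=\mathbf 1\{P_t\le\rho\}-\rho,\qquad Z_t=\sum_{i=1}^t\frac h{n_i}\eta_i,\qquad \mu_t=\rho-\frac{Z_{t-1}}n .$$

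The next lemma shows that $\mu_t$ estimates the correct cutoff for $P_t$ with standard error $e_t$. Here $W_1$ is the Wasserstein distance. The proof is in Appendix A.2.

**Lemma 2.** *Let $h<\infty$. For each $t$ there is a random variable $\Theta_t\in[0,1]$ such that $\{t\in\mathcal T\}=\{P_t\le\Theta_t\}$ and $P_t$ is independent of $(\mathcal F_{t-1},\Theta_t)$. Moreover,*
$$w_t:=W_1\big(\operatorname{Law}(\Theta_t\mid\mathcal F_{t-1}),\ \mathcal N(\mu_t,e_t^2)\big)\quad\text{satisfies}\quad\sum_{t=1}^n\mathbb E w_t\le C\Delta .$$

### 3.2 Selection Budget Allocation

We measure overspending by
$$X_t=A_t-\rho t-(1-t/n)Z_t+k-M .$$
Then $X_0=k-M$ and $X_n=A_n-M$. Since $1-\gamma_t=(1-t/n)h/n_t$,
$$X_t=X_{t-1}+a_t-\mu_t-(1-\gamma_t)\eta_t. \tag{1}$$

Let $G$ be standard normal, with density $\phi$ and distribution function $\Phi$. For $B>0$, define
$$\Psi(x,B)=\mathbb E(x+BG)^+=x\Phi(x/B)+B\phi(x/B).$$
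We use $\Psi$ as an approximate value function, in the spirit of Bellman inequalities [20, 22] and of potential methods in online learning [14]. The key fact is that an optimal decision preserves the form of $\Psi$ and changes only $B$. The proof is in Appendix A.3.

**Lemma 3. (One-Step Optimality.)** *Let $x\in\mathbb R$, $B\ge1$, $e\in[0,1/2]$, $\gamma\in[0,1]$ and $|\mu-\rho|\le1$. Let $P$ be uniform on $(0,1)$ and independent of $\Theta\in[0,1]$, and let $\eta=\mathbf 1\{P\le\rho\}-\rho$. For a rule $a=a(P)\in\{0,1\}$, define*
$$T(a)=\mathbb E\Big[\mathbf 1\{P\le\Theta\}(1-a)+\Psi\big(x+a-\mu-(1-\gamma)\eta,\ B\big)\Big].$$
*Set $B'=B+\gamma^2v/(2B)+e$ and*
$$r=W_1\big(\operatorname{Law}(\Theta),\mathcal N(\mu,e^2)\big)+C\Big(\frac{e+|\mu-\rho|}B+\frac v{B^2}\Big).$$
*Then $T(a)\ge\Psi(x,B')-r$ for every rule $a$. The rule $a^*=\mathbf 1\{P\le\mu-ex/B\}$ satisfies $T(a^*)\le\Psi(x,B')+r$.*

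Lemma 3 leads to the backward recursion
$$B_n=1,\qquad B_{t-1}=B_t+\frac{\gamma_t^2v}{2B_t}+e_t . \tag{2}$$
Its continuous version is
$$b'(\tau)=-\frac{\gamma_\beta(\tau)^2}{2b(\tau)}-\sigma_\beta(\tau)\quad(0<\tau<1),\qquad b(1)=0 . \tag{3}$$
The next lemma, proved in Appendix A.4, relates the two and solves (3) in two cases.

**Lemma 4.** *For every $\beta\in[0,\infty]$, equation (3) has a unique solution that is continuous on $[0,1]$ and positive on $[0,1)$. Write $\lambda(\beta)=b(0)$. Then:*

*(a) $\lambda(\beta)\le1+\pi/2$ and $|B_0-\lambda(\beta)s|\le3$.*

*(b) $\lambda(0)=j_0$, the first positive zero of $J_0$, and $\lambda(1)=\sqrt2$.*

### 3.3 Remark on Estimation Error and Budget Noise

The two errors enter (2) differently. The estimation error $e_t$ is added to the standard deviation $B_t$. The budget noise $\gamma_t^2v$ is added, to first order, to the variance $B_t^2$.

The rule $a^*$ also differs from re-solving, which spreads any overspending evenly over the remaining items and so has feedback gain $1/(n-t+1)$. Here the gain is $e_t/B_t$. For $h=0$ it is large at the start and of order at most $1/n$ near the end. Moving the threshold is cheap while the threshold is still uncertain.

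## 4 Sequential Budget Allocation Procedure

Applying the rule $a^*$ at every stage gives the **Linear Feedback Selection (LFS)** procedure. Apart from computing ranks, it uses a constant number of arithmetic operations per item.

> **Algorithm 1: Linear Feedback Selection**
>
> **Input:** horizon $n$, target size $k$, budget $M$, and $h<\infty$ historical scores.
>
> **Initialize:** compute $B_n,\ldots,B_0$ from (2). Set $A_0=Z_0=0$ and $X_0=k-M$.
>
> **For** $t=1,\ldots,n$:
> 1. Compute the smoothed rank $P_t$ and the estimate $\mu_t=\rho-Z_{t-1}/n$.
> 2. Accept item $t$ if and only if $A_{t-1}<M$ and $P_t\le\mu_t-e_tX_{t-1}/B_t$.
> 3. Update $A_t$ and $Z_t$, and update $X_t$ by (1).
>
> **Output:** the accepted items.

For $h=0$ and $M=k$, the threshold in step 2 is simply $\rho-(e_t/B_t)\,(A_{t-1}-\rho(t-1))$.

## 5 Minimax Regret and Asymptotic Optimality

### 5.1 Minimax Regret

Our main result is the following theorem, proved in Appendix A.5.

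**Theorem 1. (Minimax Regret.)** *For all $1\le k<n$, $M\ge0$ and $0\le h\le\infty$,*
$$\big|\operatorname{Reg}^*-\Psi\big(k-M,\ \lambda(\beta)s\big)\big|\le C\Delta .$$
*For finite $h$, Algorithm 1 has regret at most $\operatorname{Reg}^*+C\Delta$. In particular, for $h=0$ and $M=k\ge2$,*
$$\operatorname{Reg}^*=\frac{j_0}{\sqrt{2\pi}}\sqrt{k\Big(1-\frac kn\Big)}+O(\log k).$$

### 5.2 Competitive Ratios

Now let $h=0$ and $M=k$. Suppose that items with arbitrary values $x_1>\cdots>x_n\ge0$ arrive in uniformly random order. For a comparison-based policy, let $q_i$ be the probability that the $i$th best item is accepted. The competitive ratio of the policy is the infimum, over all such values, of $\sum_iq_ix_i\big/\sum_{i\le k}x_i$. The next theorem is proved in Appendix A.6.

**Theorem 2. (Competitive Ratio.)** *For $2\le k<n$, the optimal competitive ratio of comparison-based policies and the competitive ratio of Algorithm 1 are both*
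$$1-j_0\sqrt{\frac{1-k/n}{2\pi k}}+O\Big(\frac{\log k}k\Big).$$
*In the worst case over $n$, this is $1-j_0/\sqrt{2\pi k}+O(\log k/k)$.*

The regret controls the average of $q_1,\ldots,q_k$, whereas the guarantee of [18] concerns their minimum. Let $\delta^*$ be the least value of $\max_{i\le k}(1-q_i)$ over comparison-based policies. The next theorem is proved in Appendix A.7.

**Theorem 3. (Itemwise Guarantee.)** *As $k\to\infty$, uniformly over $n\ge2k$,*
$$\delta^*=\Big(\frac\pi2+o(1)\Big)\sqrt{\Big(1-\frac kn\Big)\frac{\log k}k}.$$

## 6 Numerical Study

For $M=k$, the leading term of the regret is $s\lambda(\beta)/\sqrt{2\pi}$. The first two rows below follow from Lemma 4. The last row comes from numerical integration of (3), and no proof uses it.

| Information | $\lambda(\beta)$ | $\lambda(\beta)/\sqrt{2\pi}$ |
|---|---|---|
| No history, $\beta=0$ | $j_0\approx2.4048$ | $0.9594$ |
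| History of length $n$, $\beta=1$ | $\sqrt2\approx1.4142$ | $0.5642$ |
| Known distribution, $\beta=\infty$ | $\approx1.196$ | $\approx0.477$ |

Not knowing the distribution roughly doubles the regret. A history as long as the stream removes more than four fifths of this increase.

We can also compare with the known optimal ratios as $n\to\infty$, which are $0.3679$ for $k=1$ and $0.4886$ for $k=2$ [7]. They correspond to regrets of $0.632$ and $1.023$. Our leading term gives $0.959$ and $1.357$, so the remainder is about $-0.33$ in both cases.

## 7 Conclusion

This paper finds the exact leading term of the minimax regret in online top-$k$ selection. Up to a small error, the dynamic program preserves a one-parameter family of Gaussian value functions. Without historical data, the resulting differential equation is solved by Bessel functions. This gives the optimal constant for the comparison-based $k$-secretary problem and a simple procedure that attains it. Two questions remain open: the exact size of the remainder, and the optimal constant for the total-score objective when policies may use numerical scores.

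## A Technical Proofs

We use two published facts.

**(F1)** Let $L$ be a sum of independent centered variables $L_i$, with total variance $V>0$, and let $\Gamma=\sum_i\mathbb E|L_i|^3$. The Wasserstein distance from $L$ to $\mathcal N(0,V)$ is at most $C\Gamma/V$, and the Kolmogorov distance is at most $C\Gamma/V^{3/2}$ [8, Chapter 3]. If all $|L_i|\le c$, these bounds are at most $Cc$ and $Cc/\sqrt V$.

**(F2)** A hypergeometric variable has the law of a sum of independent Bernoulli variables [19].

### A.1 Proof of Lemma 1

**Proof:** Give the policy the scores $N_j+W_j$, where the $N_j$ are distinct positive integers and the $W_j$ are i.i.d. uniform on $(0,1)$. The law $\nu_t$ of $(a_1,\ldots,a_t)$ is a function of the set $\{N_{1-h},\ldots,N_t\}$ and of the order in which its elements appear.

Fix $\varepsilon>0$. Color each $n_t$-element set of integers by the laws $\nu_t$ for all of its orderings, rounded to precision $\varepsilon$. There are finitely many colors. Applying Ramsey's theorem for $t=1,\ldots,n$ in turn gives an infinite set $I_\varepsilon$ on which every $\nu_t$ is within $\varepsilon$ of a function of the order alone.

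Let $\varepsilon\to0$ along a subsequence on which these functions converge to limits $\nu_t^*$. Each $\nu_t^*$ is a probability law on decisions that respect the budget, and $\nu_{t-1}^*$ is its marginal. The limits therefore define a comparison-based policy, whose regret is at least $\operatorname{Reg}^*$.

Finally, draw the $N_j$ independently and uniformly from a finite subset of $I_\varepsilon$, large enough that ties have probability at most $\varepsilon$. The scores are then i.i.d. and continuous. Along the subsequence, the regret of the original policy converges to that of the limiting policy. $\blacksquare$

### A.2 Proof of Lemma 2

**Proof:** Fix $t$. Let $E(r)$ be the number of online items among the best $r$ of the first $n_t-1$ items. Let $F(r)$ be the number of items after $t$ that beat the $r$th best of the first $n_t$ items. The function $E$ is $\mathcal F_{t-1}$-measurable, and $F$ is determined by $R_{t+1},\ldots,R_n$.

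The function $\Lambda(r)=E(r-1)+F(r)$ is nondecreasing on $\{1,\ldots,n_t\}$, and exactly $\Lambda(R_t)$ online items beat item $t$. Define
$$Q_t=\#\{r:\Lambda(r)\le k-1\},\qquad\Theta_t=Q_t/n_t .$$
Then $t\in\mathcal T$ if and only if $R_t\le Q_t$, that is, $P_t\le\Theta_t$. The independence claim follows from the independence of the ranks.

**Early stages.** We have $\mathbb E\Theta_t=\mathbb P(t\in\mathcal T)=\rho$ and $\Theta_t\in[0,1]$, so $\mathbb E|\Theta_t-\rho|\le2v$. Also $\mathbb E|\mu_t-\rho|\le s/n$. Therefore
$$\sum_{t<1/v}\mathbb Ew_t\le\sum_{t<1/v}\big(2v+s/n+\sqrt{v/t}\big)\le 2+1/s+2\le C .$$
It remains to sum over $1/v\le t\le n$.

**The case $h=0$.** Here $Q_t$ is the number of top-$k$ items among the first $t$. It is independent of $\mathcal F_{t-1}$ and hypergeometric, with mean $t\rho$ and variance $(te_t)^2n/(n-1)$. By (F1) and (F2), $w_t\le C/t$. The sum over $1/v\le t\le n$ is at most $C\log(2+s)$.

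**The case $h\ge1$.** Define
$$\xi_j=\mathbf 1\{U_j\le\rho\}-\rho,\qquad\bar\xi_t=\frac1{n_t}\sum_{j=1-h}^t\xi_j,\qquad S=\sum_{j=1}^n\xi_j .$$

*Step 1.* We prove a Bahadur-type representation [3]:
$$\mathbb E\big|\Theta_t-\rho-\bar\xi_t+S/n\big|\le C\big(\sqrt{s/(nt)}+1/t\big). \tag{4}$$

Let $\mathcal U$ be the unordered set of the $n-1$ online scores other than $U_t$, and let $Y$ be its $k$th smallest element. Let $K=\#\{j\le t:U_j<Y\}$, where historical items are included.

The number of elements of $\mathcal U$ that are at most the $r$th best of the first $n_t$ scores is $E(r-1)+F(r)$ if $R_t\le r$, and $E(r)+F(r)$ otherwise. This number is at least $\Lambda(r)$, and it is at most $\Lambda(r+1)$ when $r<n_t$. Hence $K\le Q_t\le K+1$.

Let $d=\#\{u\in\mathcal U:u\le\rho\}-k+1$. Then $d-S\in\{0,1\}$, so $\mathbb Ed^2\le Cs^2$. Conditionally on $d$,
$$\rho-Y\sim\rho\,\mathrm{Beta}(d,k)\ \text{ if }d\ge1,\qquad Y-\rho\sim(1-\rho)\,\mathrm{Beta}(1-d,n-k)\ \text{ if }d\le0 .$$
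A variable with law $(m/n)\,\mathrm{Beta}(j,m)$ has mean within $j^2/(nm)$ of $j/n$ and standard deviation at most $\sqrt j/n$. Since $\min(k,n-k)\ge s^2$,
$$\mathbb E|Y-\rho+d/n|\le\frac1n\,\mathbb E\Big[\sqrt{|d|+1}+\frac{(|d|+1)^2}{s^2}+1\Big]\le\frac{C\sqrt s}n. \tag{5}$$

Now put $D=K-n_t(\rho+\bar\xi_t)$. If $d\le0$, then $D$ counts the scores $U_j$, $j\le t$, in $(\rho,Y)$. If $d\ge1$, then $-D$ counts those in $[Y,\rho]$. In both cases the interval contains exactly $|d|$ elements of $\mathcal U$.

Given $\mathcal U$, the count is a sum of two independent variables. The history and item $t$ contribute a $\mathrm{Bin}(h+1,|Y-\rho|)$ variable. Items $1,\ldots,t-1$ contribute a hypergeometric variable with mean $(t-1)|d|/(n-1)$. Each has variance at most its mean, so $\mathbb E\operatorname{Var}(D\mid\mathcal U)\le Cn_ts/n$. Moreover,
$$\mathbb E[D\mid\mathcal U]=(h+1)(Y-\rho)-\frac{(t-1)d}{n-1},\qquad\Big|\frac{\mathbb E[D\mid\mathcal U]}{n_t}+\frac dn\Big|\le|Y-\rho+d/n|+\frac1n .$$
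Together with (5), $|Q_t-K|\le1$, $|d-S|\le1$ and $n_t\ge t$, this proves (4).

*Step 2.* We regroup the running averages into a weighted sum with one term per observation, as is done for streaming estimators in [21]. Let $\zeta_i=\xi_i-\bar\xi_{i-1}$. Since $\bar\xi_i-\bar\xi_{i-1}=\zeta_i/n_i$ and $S=(n+h)\bar\xi_n-h\bar\xi_0$,
$$\bar\xi_t-\frac Sn=-\sum_{i=1}^nc_i\zeta_i,\qquad c_i=\begin{cases}\beta/n_i,&i\le t,\\(1+\beta)/n_i,&i>t.\end{cases} \tag{6}$$
Note that $c_i\le1/n$ for $i\le t$ and $c_i\le1/i$ for $i>t$.

We next replace $\zeta_i$ by $\eta_i$. Let $\mathcal G_i$ be generated by the unordered set of the first $n_i$ scores and by all $(U_j,V_j)$ with $j>i$. Given $\mathcal G_i$, the variable $P_i$ is uniform, and $\xi_i+\rho=\mathbf 1\{P_i\le\rho+\bar\xi_i\}$. Thus $\eta_i$ and $\zeta_i=\frac{n_i}{n_i-1}(\xi_i-\bar\xi_i)$ both have conditional mean zero. For $j>i$, the difference $\zeta_j-\eta_j$ is $\mathcal G_i$-measurable. Hence the differences $\zeta_i-\eta_i$ are orthogonal.

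The same description of $\xi_i$ gives $\mathbb E(\xi_i-\eta_i)^2=\mathbb E|\bar\xi_i|\le\sqrt{v/i}$. Also $\mathbb E\bar\xi_{i-1}^2\le v/i$. Therefore $\mathbb E(\zeta_i-\eta_i)^2\le4\sqrt{v/i}$, and
$$\mathbb E\Big(\sum_ic_i(\zeta_i-\eta_i)\Big)^2\le4\sum_ic_i^2\sqrt{v/i}\le C\sqrt v\,t^{-3/2}. \tag{7}$$

*Step 3.* We have $\rho-\sum_{i<t}c_i\eta_i=\mu_t$ and $|c_t\eta_t|\le1/n$. Put $L=\sum_{i>t}c_i\eta_i$. Since $\sqrt{s/(nt)}\le v^{1/4}t^{-3/4}$, equations (4), (6) and (7) give
$$\mathbb E|\Theta_t-\mu_t+L|\le C\big(v^{1/4}t^{-3/4}+1/t\big).$$
The variable $L$ is independent of $\mathcal F_{t-1}$, and its summands are independent and bounded by $1/t$. Furthermore,
$$\operatorname{Var}L=v(1+\beta)^2\sum_{i>t}\frac1{n_i^2},\qquad e_t^2=v(1+\beta)^2\sum_{i>t}\frac1{n_in_{i-1}} .$$
So the standard deviation of $L$ is within $1/t$ of $e_t$. By (F1), for $t\ge1/v$,
$$\mathbb Ew_t\le C\big(v^{1/4}t^{-3/4}+1/t\big)\le Cv^{1/4}t^{-3/4}.$$
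The sum over $t\le n$ is at most $C(nv)^{1/4}=C\sqrt s$. $\blacksquare$

### A.3 Proof of Lemma 3

**Proof:** Write $f=\Psi(\cdot,B)$. Then $f'(u)=\Phi(u/B)$, $f''(u)=\phi(u/B)/B$ and $|f'''|\le1/B^2$. Put
$$m=\mu-\rho,\qquad y=x-m,\qquad z=x/B,\qquad a^0=\mathbf 1\{P\le\rho\}.$$
The argument of $f$ in $T(a)$ equals $y+\gamma\eta+a-a^0$. Define
$$p=f(y-\gamma\rho+1)-f(y-\gamma\rho),\qquad\tilde p=f(y+\gamma(1-\rho))-f(y+\gamma(1-\rho)-1).$$
Considering the three possible values of $a-a^0$ gives the identity
$$T(a)=\underbrace{\mathbb Ef(y+\gamma\eta)}_{(I)}+\underbrace{\mathbb E\big[\mathbf 1\{P\le\Theta\}(1-a)+p(a-\rho)\big]}_{(II)}+\underbrace{(p-\tilde p)\,\mathbb P(a=0,a^0=1)}_{(III)} .$$

Convexity of $f$ and $\gamma\le1$ give $p\ge\tilde p$. By the mean value theorem, $p=\Phi(z_1)$ and $\tilde p=\Phi(z_2)$ with $|z_i-z|\le2/B\le2$. Since $(1+|z|)\sup_{|u-z|\le2}\phi(u)$ is bounded,
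$$(1+|z|)\,|\Phi(z_i)-\Phi(z)|\le C/B,\qquad i=1,2. \tag{8}$$

*Term (I).* We have $\mathbb E\eta=0$, $\mathbb E\eta^2=v$ and $\mathbb E|\eta|^3\le v$. Taylor's theorem gives $(I)=f(y)+\gamma^2vf''(y)/2+O(v/B^2)$. Also $f''(y)=f''(x)+O(1/B^2)$ and $f(y)=f(x)-pm+O(|m|/B)$. Hence
$$(I)=f(x)-pm+\phi(z)\frac{\gamma^2v}{2B}+O\Big(\frac{|m|}B+\frac v{B^2}\Big).$$

*Term (II).* This term is minimized by accepting $P=u$ exactly when $\mathbb P(\Theta\ge u)>p$, which is a threshold rule. A threshold $\alpha\in[0,1]$ gives the value
$$g(\alpha)=\mathbb E(\Theta-\alpha)^++p(\alpha-\rho).$$
Define $g$ on $\mathbb R$ by this formula. It is nonincreasing on $(-\infty,0]$ and nondecreasing on $[1,\infty)$, so clipping a threshold to $[0,1]$ cannot increase it.

Let $\tilde g$ be the same function with $\mu+eG$ in place of $\Theta$. Then $|g-\tilde g|\le w$, where $w$ is the Wasserstein distance in the statement. Directly,
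$$\tilde g(\mu-eu)=pm+e\big[\phi(u)+u(\Phi(u)-p)\big].$$
The bracket has derivative $\Phi(u)-p$, so $\min\tilde g=pm+e\phi(z_1)$. This formula for the minimum also holds when $e=0$. Using $|z_1-z|\le2/B$ for the lower bound and (8) for the upper bound,
$$(II)\ge pm+e\phi(z)-w-Ce/B\quad\text{for every }a,$$
$$(II)\le pm+e\phi(z)+w+Ce/B\quad\text{for }a=a^* .$$

*Term (III).* This term is nonnegative. For $a=a^*$ it is at most $(p-\tilde p)(|m|+e|z|)$, which is at most $C(|m|+e)/B$ by (8).

The main terms add up to $f(x)+\phi(z)(B'-B)$. Finally, $\partial_B\Psi(x,B)=\phi(x/B)$ and $0\le\partial_B^2\Psi(x,B)\le1/B$. So this sum differs from $\Psi(x,B')$ by at most $(B'-B)^2/B\le C(e/B+v/B^2)$. $\blacksquare$

### A.4 Proof of Lemma 4

**Proof:** The quantity $\gamma_\beta^2/(2b)+\sigma_\beta$ is nonincreasing in $b$. Hence the distance between two positive solutions of the differential equation cannot grow as $\tau$ decreases. This gives uniqueness.

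For $\varepsilon>0$, a solution $b^\varepsilon$ with $b^\varepsilon(1)=\varepsilon$ exists on $[0,1]$, because $\sigma_\beta$ is integrable and the other term is bounded and Lipschitz on $b\ge\varepsilon$. We have $|b^\varepsilon-b^{\varepsilon'}|\le|\varepsilon-\varepsilon'|$ and $b^\varepsilon(\tau)\ge\int_\tau^1\sigma_\beta$. Thus $b^\varepsilon$ converges uniformly to the required solution $b$, and $|b^\varepsilon-b|\le\varepsilon$.

**(a)** The function $g(\tau)=b^\varepsilon(\tau)-\int_\tau^1\sigma_\beta$ satisfies $0<g\le b^\varepsilon$ and $-(g^2)'=\gamma_\beta^2g/b^\varepsilon\le1$. Letting $\varepsilon\to0$ gives $\lambda(\beta)\le1+\pi/2$.

For real $t\in[0,n]$, let $\tilde B(t)=s\,b^{1/s}(t/n)$. Then $\tilde B(n)=1$ and $|\tilde B(0)-\lambda(\beta)s|\le1$. Also $-\tilde B'=u+\tilde e$, where
$$u(t)=\frac{v\gamma_\beta(t/n)^2}{2\tilde B(t)},\qquad\tilde e(t)=\frac sn\sigma_\beta(t/n).$$
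The function $u$ is nondecreasing with values in $[0,v/2]$. The function $\tilde e$ is nonincreasing and at most $\sqrt{v/t}$. Comparing integrals with sums,
$$\sum_{t=1}^n\big|\tilde B(t-1)-\tilde B(t)-u(t)-e_t\big|\le\frac v2+\int_0^1\tilde e(t)\,dt\le\frac98 .$$
The map $B\mapsto B+\gamma_t^2v/(2B)+e_t$ is 1-Lipschitz on $[1,\infty)$. Therefore $|B_0-\tilde B(0)|\le9/8$, which proves (a).

**(b)** Recall that $J_0'=-J_1$ and $(zJ_1)'=zJ_0$. We have $J_0>0$ on $[0,j_0)$, and hence $J_1>0$ on $(0,j_0]$. Let $\theta(z)\in[0,\pi/2]$ be the polar angle of the point $(J_0(z),J_1(z))$. Then $\theta(0)=0$, $\theta(j_0)=\pi/2$, and
$$\theta'=\frac{J_0J_1'-J_1J_0'}{J_0^2+J_1^2}=1-\frac{\sin\theta\cos\theta}z .$$
Since $\theta'\le1$, we have $\sin\theta\cos\theta<\theta\le z$ for $z>0$. So $\theta'>0$. Define
$$\tau=\cos^2\theta,\qquad b=z-\sin\theta\cos\theta=z\theta' .$$
As $z$ increases from $0$ to $j_0$, $\tau$ decreases from $1$ to $0$, and $b$ is positive for $z>0$. Moreover,
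$$\frac{db}{d\theta}=\frac zb-\cos2\theta=\frac{\sin\theta\cos\theta}b+2\sin^2\theta .$$
Dividing by $d\tau/d\theta=-2\sin\theta\cos\theta$ gives $db/d\tau=-1/(2b)-\tan\theta$. Since $\tan\theta=\sigma_0(\tau)$ and $\gamma_0=1$, this is (3) with $\beta=0$. At $z=0$ we have $(\tau,b)=(1,0)$, and at $z=j_0$ we have $(\tau,b)=(0,j_0)$. Thus $\lambda(0)=j_0$.

For $\beta=1$, take $b=\sigma_1$, so that $b^2=2(1-\tau)/(1+\tau)$. Then $(b^2)'=-4/(1+\tau)^2=-\gamma_1^2-2\sigma_1b$, which is (3). Thus $\lambda(1)=\sqrt2$. $\blacksquare$

### A.5 Proof of Theorem 1

**Proof:** First let $h<\infty$. Condition on $\mathcal F_{t-1}$. By Lemma 2 and (1), Lemma 3 applies with $x=X_{t-1}$ and $B=B_t$. For any adapted decisions, whether or not they respect the budget,
$$\mathbb E\big[\mathbf 1\{t\in\mathcal T\}(1-a_t)+\Psi(X_t,B_t)\,\big|\,\mathcal F_{t-1}\big]\ge\Psi(X_{t-1},B_{t-1})-r_t, \tag{9}$$
where
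$$r_t=w_t+C\Big(\frac{e_t+|\mu_t-\rho|}{B_t}+\frac v{B_t^2}\Big).$$
Call Algorithm 1 without the test $A_{t-1}<M$ the *uncapped rule*. For this rule, the left side of (9) is at most $\Psi(X_{t-1},B_{t-1})+r_t$.

*The total error.* By (2), $B_{t-1}^2\ge B_t^2+v(t/n)^2$. Hence $B_t^2\ge1+v(n-t)/3$, and so
$$\sum_t\frac v{B_t^2}\le C\log(2+s),\qquad\sum_t\frac{\mathbb E|\mu_t-\rho|}{B_t}\le\frac sn\Big(1+2\sqrt{3n/v}\Big)\le C .$$
Since $e_t/B_t\le1$ and $B_{t-1}\ge B_t+e_t$, Lemma 4(a) gives
$$\sum_t\frac{e_t}{B_t}\le2\sum_t\log\frac{B_{t-1}}{B_t}=2\log B_0\le C\log(2+s).$$
With Lemma 2, we obtain $\sum_t\mathbb Er_t\le C\Delta$.

*Lower bound.* A policy that respects the budget has $X_n\le0$, so $\Psi(X_n,1)\le1$. Summing (9) gives $\operatorname{Reg}\ge\Psi(k-M,B_0)-C\Delta$.

*Upper bound.* Since $\Psi(x,1)\ge x^+$, the uncapped rule satisfies
$$\operatorname{Reg}+\mathbb E(A_n-M)^+\le\Psi(k-M,B_0)+C\Delta .$$
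Algorithm 1 keeps the first $M$ acceptances of the uncapped rule and drops the remaining $(A_n-M)^+$. Each dropped item adds at most one miss. Its regret is therefore at most $\Psi(k-M,B_0)+C\Delta$. This proves the claim about Algorithm 1, and also
$$|\operatorname{Reg}^*-\Psi(k-M,B_0)|\le C\Delta. \tag{10}$$

*Known distribution.* Fix $n,k,M$ and let $h\to\infty$. A policy that knows the distribution can simulate a history of any length. Conversely, any policy for $h=\infty$ can be run on $P_1,\ldots,P_n$ in place of $U_1,\ldots,U_n$. The two vectors have the same law, and they have the same relative order with probability tending to one. Hence $\operatorname{Reg}^*$ converges to its value at $h=\infty$. So does $B_0$, and (10) extends to $h=\infty$.

Finally, $\Psi$ is 1-Lipschitz in $B$. By Lemma 4(a), we may replace $B_0$ by $\lambda(\beta)s$ in (10). The last formula in the theorem follows from $\Psi(0,B)=B/\sqrt{2\pi}$ and Lemma 4(b). $\blacksquare$

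### A.6 Proof of Theorem 2

**Proof:** Every comparison-based policy satisfies $\sum_{i\le k}q_i=k-\operatorname{Reg}$. Letting the top $k$ values tend to $1$ and the others to $0$ shows that its competitive ratio is at most $1-\operatorname{Reg}/k$.

For the converse, let $\mathbb P_{t,i}$ denote probability given that item $t$ is the $i$th best overall. The overall rank of item $t$ is determined by $R_t,\ldots,R_n$. This rank and $P_t$ are therefore jointly independent of $\mathcal F_{t-1}$. Under $\mathbb P_{t,i}$, the variable $R_t-1$ is hypergeometric, with $t-1$ draws from $n-1$ items of which $i-1$ are marked. It is stochastically increasing in $i$.

Algorithm 1 accepts when $P_t$ is at most an $\mathcal F_{t-1}$-measurable threshold, taken to be zero once the budget is spent. Hence $q_i=\frac1n\sum_t\mathbb P_{t,i}(a_t=1)$ is nonincreasing in $i$. By Chebyshev's sum inequality,
$$\sum_{i\le k}q_ix_i\ge\Big(1-\frac{\operatorname{Reg}}k\Big)\sum_{i\le k}x_i .$$
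Theorem 1 completes the proof. $\blacksquare$

### A.7 Proof of Theorem 3

**Proof:** Put $y=\sqrt{\log k}$. We have $k/2\le s^2\le k$, and we must show that $\delta^*=(\pi/2+o(1))\,ys/k$.

In a uniformly random order, swap item $t$ with the $k$th best item. The new order has law $\mathbb P_{t,k}$, and its rank $R_t$ differs by at most one from the original hypergeometric variable $Q_t$ of Appendix A.2. By (F1) and (F2), for $t<n$ and all $u$,
$$\big|\mathbb P_{t,k}(R_t>t\rho+u\,te_t)-\Phi(-u)\big|\le\frac C{te_t},\qquad te_t=s\sqrt{\tfrac tn\big(1-\tfrac tn\big)} . \tag{11}$$

*Upper bound.* Let $t_0=\lceil\pi ys/(2\rho)\rceil$. Mark item $t$ if $t>t_0$ and $P_t\le\rho+ye_t$, and accept the first $k$ marked items. The $i$th best item, for $i\le k$, can be missed in three ways.

First, it may arrive by time $t_0$. This has probability at most $\pi ys/(2k)+1/n$.

Second, it may exceed the threshold. We have $P_t\le R_t/t$, and $R_t$ is stochastically increasing in $i$. Averaging (11) over $t$ bounds this probability by $\Phi(-y)+C/s\le C/\sqrt k$.

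Third, $k$ items may already be marked. The marks are independent, and $\sum_te_t\le\pi s/2$. So the number of marks before time $t$ has mean at most $\rho(t-1)$ and variance at most $k$. It is independent of the overall rank of item $t$. By Chebyshev's inequality, this event has probability at most
$$\frac1n\sum_{t=1}^n\min\Big\{1,\frac k{\rho^2(n-t+1)^2}\Big\}\le\frac2{\sqrt k}.$$
Thus $\delta^*\le\pi ys/(2k)+C/\sqrt k$.

*Lower bound.* Take any comparison-based policy, and let $\delta=\max_{i\le k}(1-q_i)$. We may assume $\delta\le2y/\sqrt k$. Since at most $k$ items are accepted,
$$\sum_{i>k}q_i\le\sum_{i\le k}(1-q_i)\le k\delta. \tag{12}$$

Fix $\varepsilon\in(0,1/2)$. Call $t\in[\varepsilon n,(1-\varepsilon)n]$ *good* if $\mathbb P_{t,k}(a_t=0)\le y^2/\sqrt k$. By Markov's inequality, at most $2n/y=o(n)$ times in this interval are not good.

Let $\ell_t=t\rho+(1-\varepsilon)y\,te_t$. Since $\Phi(-(1-\varepsilon)y)=k^{-(1-\varepsilon)^2/2+o(1)}$, equation (11) shows that, for large $k$ and good $t$,
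$$\mathbb P_{t,k}(a_t=0)\le y^2/\sqrt k\le\mathbb P_{t,k}(R_t>\ell_t).$$

Given $R_t$, the decision $a_t$ is independent of the overall rank of item $t$. Thus $1-a_t$ is a randomized test based on $R_t$. The family
$$\mathbb P_{t,i}(R_t=r)=\binom{i-1}{r-1}\binom{n-i}{t-r}\Big/\binom{n-1}{t-1}$$
has monotone likelihood ratio in $r$. By the Neyman–Pearson lemma, for all $i>k$,
$$\mathbb P_{t,i}(a_t=0)\le\mathbb P_{t,i}(R_t>\ell_t).$$

Now let $k<i\le k+(1-2\varepsilon)y\,ne_t$. For large $k$, this range lies below $2k\le n$. Under $\mathbb P_{t,i}$, the rank $R_t$ has variance at most $2k$ and mean at most
$$1+ti/n\le\ell_t+1-\varepsilon y\,te_t .$$
Since $te_t\ge s\sqrt{\varepsilon(1-\varepsilon)}$ and $y\to\infty$, Chebyshev's inequality gives $\mathbb P_{t,i}(a_t=1)=1-o(1)$, uniformly over these $t$ and $i$. Therefore
$$\sum_{i>k}q_i\ge\frac{1-o(1)}n\sum_{t\text{ good}}\big\lfloor(1-2\varepsilon)y\,ne_t\big\rfloor=(1-2\varepsilon-o(1))\,ys\int_\varepsilon^{1-\varepsilon}\sigma_0(\tau)\,d\tau .$$
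Combining this with (12) and letting $\varepsilon\to0$ gives $\delta^*\ge(\pi/2-o(1))\,ys/k$. $\blacksquare$
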